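# Agnostic Active Learning with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which loss functions benefit from agnostic active learning, and by how much. To each continuous loss on compact action and label spaces we attach a quantity $\Phi(\eta,\epsilon)$, defined from pairs of label distributions alone. Over classes of $N$ hypotheses whose best loss is at most $\eta$, the optimal number of labels for excess loss $\epsilon$ lies between $c\,\Phi\ln N$ and $C(\Phi+1/\epsilon)\ln N$, for absolute constants $c$ and $C$. A companion quantity gives the passive sample complexity, and one streaming algorithm attains both upper bounds. We then show that a loss admits exponential savings of the kind known for binary classification if and only if $\Phi$ is polynomially bounded in $\eta/\epsilon$ and $\ln(1/\epsilon)$. Squared loss, hinge loss and every power of a metric pass this test. The top-$k$ and insensitive losses fail it.

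*Key words:* Active Learning, Agnostic Setting, Loss Functions, Sample Complexity.

## 1 Introduction

An active learner sees unlabeled examples for free and pays for each label it requests. In the agnostic setting, it must come within $\epsilon$ of the best hypothesis in a class, with no assumption on how labels are produced. Balcan, Beygelzimer and Langford [2] showed that their algorithm $A^2$ can do this with exponentially fewer labels than a passive learner, when the best error rate $\eta$ is small.

That result concerns the zero-one loss. $A^2$ makes progress by discarding instances on which all surviving hypotheses incur the same loss. Its authors therefore expected losses with flat pieces, such as hinge loss, to be tractable. They asked whether substantial speedups are possible for others, such as squared loss.

The choice of loss can matter a great deal. Suppose that there are three labels, and that a prediction is a pair of labels which is correct if it contains the true one. Compare the constant hypotheses $\{0,1\}$ and $\{0,2\}$ when the label is $0$ with probability $1-2\eta$. All instances look alike and few labels are informative, so any learner needs about $\eta/\epsilon^2$ labels. Under the zero-one loss, two hypotheses with error near $\eta$ differ on a small region that can be found without labels, and $\eta^2/\epsilon^2$ labels suffice. Which property of the loss separates these cases? Does the same property govern all hypothesis classes? This paper answers both questions.

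**Previous Work on Active Learning** For the zero-one loss, Hanneke [11] bounded the label complexity of $A^2$ by a polynomial in $\eta/\epsilon$, $\ln(1/\epsilon)$, the VC-dimension and the *disagreement coefficient* $\theta$. The lower bound is $\eta^2/\epsilon^2$ times the VC-dimension [14,4]. Hanneke [12] recently matched it in the leading term for every class, improving on passive learning by a factor of $\eta$. Price and Zhou [18] compete with the best strategy for a given class and distribution when $\epsilon$ is at least a constant times $\eta$.

For other losses, the known results are sufficient conditions and special cases. Importance weighting [4] applies to general losses. Its bound contains a disagreement coefficient and a "slope asymmetry" of the loss, which can be infinite. Nearly optimal bounds are known for linear regression under $\ell_p$ losses [7,17]. Surrogate losses [13] and abstention [19] have been studied as aids to classification. In passive learning, the effect of the loss has been analyzed through mixability and Bernstein conditions [21,1,20]. We know of no earlier characterization of active label complexity that covers all losses.

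**Our Contributions** We define two quantities $\Phi\le\Psi$ that depend only on the loss, $\eta$ and $\epsilon$, and prove two main results.

1. One algorithm learns any class of $N$ hypotheses from $O((\Psi+1/\epsilon)\ln N)$ unlabeled examples, of which it labels $O((\Phi+1/\epsilon)\ln N)$ (Theorem 3.3). In the worst case, active learners need $\Omega(\Phi\ln N)$ labels and passive learners need $\Omega(\Psi\ln N)$ (Theorem 3.4). None of the constants depends on the loss.
2. A loss admits a label bound polynomial in $\theta$, $\eta/\epsilon$, $\ln N$ and $\ln(1/\epsilon)$ if and only if $\Phi$ is polynomially bounded in $\eta/\epsilon$ and $\ln(1/\epsilon)$ (Corollary 4.2). Here $\theta$ is an extension of the disagreement coefficient to arbitrary losses.

Section 4.2 evaluates these quantities. For $\epsilon$ below a small multiple of $\eta$, and up to constants depending on the loss, the outcome is as follows.

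| Loss | $\Phi$ | $\Psi+1/\epsilon$ | Exponential savings |
|---|---|---|---|
| Zero-one, absolute, hinge, clipped squared, nontrivial loss matrices without ties | $\eta^2/\epsilon^2$ | $\eta/\epsilon^2$ | Yes |
| Squared | at most $\eta/\epsilon$ | $1/\epsilon$ | Yes |
| Top-$k$, insensitive, loss matrices with a tie | $\eta/\epsilon^2$ | $\eta/\epsilon^2$ | No |

Flat pieces are thus neither necessary nor sufficient for exponential savings.

Our learners may output a randomized predictor outside the class, and the lower bounds allow this too. We state all results for finite classes, and infinite classes can be treated through covers. For the binary zero-one loss, [12] is sharper than our bounds, and we claim nothing new there.

**Lower Bounds** The lower bound $\Phi\ln N$ comes from problems in which the learner knows exactly where to query. The term $(\ln N)/\epsilon$ is the cost of finding where to query. Every nontrivial loss incurs it in the worst case (Theorem 3.5), although for active learners our bounds on this term differ by a factor $\ln(1/\epsilon)$.

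**Structure of This Paper** Section 2 defines $\Phi$ and $\Psi$. Section 3 gives the algorithm, its analysis and the lower bounds. Section 4 characterizes exponential savings and treats particular losses. Section 5 lists open questions.

## 2 Preliminaries

Let $X$ be an instance space. We do not discuss measurability, and the reader may take $X$ to be countable. The action space $\mathcal A$ and the label space $Y$ are compact metric spaces, for example finite sets of any size. A *loss* is a continuous function $\ell:\mathcal A\times Y\to[0,1]$. We assume $\min_a\ell(a,y)=0$ for every $y$, since subtracting this minimum does not change excess losses.

We allow randomized actions. That is, we replace $\mathcal A$ by the compact convex set of distributions on it, and extend $\ell$ linearly. For a distribution $p$ on $Y$, write
$$\ell(a,p)=E_{y\sim p}\,\ell(a,y),\qquad L(p)=\min_a\ell(a,p).$$
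A minimizer is a *Bayes action* for $p$, and it can be taken nonrandom. The function $L$ is concave. The loss is *nontrivial* if $L$ is not identically zero. The *separation* of two actions is
$$\rho(a,b)=\min_y\,[\ell(a,y)+\ell(b,y)].$$

Instances are drawn i.i.d. from a distribution $D$. On request, an oracle $O$ draws a label from an arbitrary distribution depending on the instance. A predictor $f:X\to\mathcal A$ has risk $R(f)=E\,\ell(f(x),y)$. Let $H$ be a class of at most $N\ge2$ predictors, and let $h^*$ minimize $R$ over $H$. We assume $R(h^*)\le\eta$. As $\eta$ is only an upper bound, we take $0<\epsilon\le\eta\le1$. A predictor is *$\epsilon$-optimal* if $R(f)\le R(h^*)+\epsilon$.

Let $m_{\rm act}$ be the least number of labels with which every such class can be learned to $\epsilon$-optimality with probability $1-\delta$, for all such $(D,O)$. Define $m_{\rm pas}$ in the same way for learners that receive i.i.d. labeled examples.

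**Definition 1** *A* dilemma *is a pair $(p_+,p_-)$ of distributions on $Y$. Its* center *is $p=(p_++p_-)/2$, and we write $p_\pm=(1\pm u)p$ with $|u|\le1$. Its* signal *and* value *are*
$$s=E_p\,u^2,\qquad v=L(p)-\tfrac12\big(L(p_+)+L(p_-)\big).$$
*It is* relevant *if $v\ge8\epsilon\,(1+L(p)/\eta)$. Taking suprema over relevant dilemmas, with $\sup\emptyset=0$, set*
$$\Phi(\eta,\epsilon)=\sup\frac1s,\qquad \Psi(\eta,\epsilon)=\sup\frac{1+L(p)/\eta}{s}.$$

It takes about $1/s$ labels to tell $p_+$ from $p_-$, and doing so lowers the loss by $v$. The bound $\eta$ allows the dilemma to occupy a region of mass about $(1+L(p)/\eta)^{-1}$. Relevance says that the learner cannot afford to ignore that region. An active learner can sample it directly, while a passive learner must wait for it. The value is DeGroot's statistical information [8], and $\Phi$ is in the spirit of the two-point moduli of Donoho and Liu [9].

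**Lemma 2.1** *Let $a_\pm$ be Bayes actions for the two sides of a dilemma. Then:*

*(a) $v\le\frac12E_p\big[u\,(\ell(a_-,y)-\ell(a_+,y))\big]\le\frac12\sqrt s$.*

*(b) $v\le2\sqrt{sL(p)}$.*

*(c) If $s\le1/4$, then $\rho(a_+,a_-)\le4L(p)$.*

*Consequently,*
$$\Phi\le\Psi\le\min\Big\{\frac{\eta}{16\epsilon^2},\ \frac{\sqrt\Phi}{16\epsilon},\ \frac{2\Phi}{\eta}\Big\}.\tag{1}$$

**Proof:** For (a), average the two inequalities $L(p)\le\ell(a_\pm,p)=L(p_\pm)\mp E_p[u\,\ell(a_\pm,y)]$ and apply Cauchy–Schwarz.

For (b), note that $|1-\sqrt{1\pm u}|\le|u|$. The triangle inequality in $L^2(p)$ gives $\sqrt{L(p)}\le\sqrt{\ell(a_\pm,p)}\le\sqrt{L(p_\pm)}+\sqrt s$. Hence $L(p_\pm)\ge L(p)-2\sqrt{sL(p)}$.

For (c), the measure $(1-|u|)p$ lies below both $p_+$ and $p_-$, and its mass is at least $1-\sqrt s\ge1/2$. Integrating $\ell(a_+,y)+\ell(a_-,y)$ against it gives $\rho(a_+,a_-)/2\le L(p_+)+L(p_-)\le2L(p)$.

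The first two bounds on $\Psi$ in (1) follow by combining relevance with (b) and (a), respectively. The third uses $L(p)\le1$. ∎

## 3 The Active Aggregation Algorithm

The algorithm keeps a weight for each hypothesis. On each instance, it chooses a prediction and a query probability by solving a zero-sum game against the label. The game charges a price $\gamma\ge0$ per query, so labels can be bought only when the learner is also making progress. Let $\lambda>0$ be a learning rate.

**Definition 2** *A* move *consists of an action $a$, a probability $q\in(0,1]$, and continuous functions $c$ and $\Delta_h$ ($h\in H$) on $Y$, with $|\lambda\Delta_h/q|\le1/4$. Its* payoff *against $h$ is*
$$\Gamma_h(y)=\Delta_h(y)+\frac{2\lambda}{q}\Delta_h(y)^2+\gamma q-c(y).$$
*Sets of moves $(\mathcal M_x)_{x\in X}$ are* legal *if, for every $x$ and every distribution $p$ on $Y$, some move in $\mathcal M_x$ has $E_p\Gamma_h<0$ for all $h\in H$.*

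In our applications, $\Delta_h$ measures the regret of $a$ against $h(x)$, and $c$ is the regret we are willing to tolerate.

> **Algorithm 1** Active Aggregation (legal moves, horizon $T$, label budget $n$)
>
> Set $W(h)\leftarrow1$ for all $h\in H$.
>
> **For** $i=1,\dots,T$, stopping once $n$ labels have been requested:
>
> 1. Let $\pi$ be the distribution on $H$ proportional to $W$.
> 2. For each $x$, let $\mu_i(x)$ be a distribution on finitely many moves of $\mathcal M_x$ such that $E_{\mu_i(x)}E_{h\sim\pi}\Gamma_h(y)\le0$ for every $y$. Let $f_i(x)$ be the corresponding mixture of actions.
> 3. Draw $x$ from $D$, and draw a move from $\mu_i(x)$.
> 4. With probability $q$, request the label $y$ and multiply each $W(h)$ by $\exp(\xi_h+\xi_h^2)$, where $\xi_h=\lambda\Delta_h(y)/q$.
>
> **Return** the uniform mixture $f$ of the predictors $f_i$ from the rounds performed.

The distribution in step 2 exists by legality and Theorem A.1(b), applied to the set of distributions on $Y$. It need only be computed at instances that actually arise.

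The ingredients have precedents. Exponential weights with a game-theoretic choice of prediction is due to Vovk [21]. Importance-weighted queries appear in [6,4], and a second-order term in the exponent appears in [22]. Choosing prediction and exploration together by a minimax argument follows [5,16]. The main new step in this section is Lemma 3.2, which derives legality from Definition 1.

### 3.1 Correctness

Let $E_i$ denote expectation over round $i$ given the past. We regard the label as drawn whether or not it is requested. Put $\Lambda=\ln(9N/\delta^2)$.

**Theorem 3.1** *Suppose the moves are legal and $n\ge2\Lambda(1+\frac1{\lambda\gamma})$, with $n=\infty$ if $\gamma=0$. Fix $h\in H$, and let $\tau$ be the number of rounds performed. With probability at least $1-\delta$,*
$$\frac1\tau\sum_{i\le\tau}E_i[\Delta_h-c]\le\frac{\Lambda}{\lambda T}.$$

**Proof:** For $|z|\le1/4$ we have $e^{z+z^2}\le1+z+2z^2$ and $e^{-z-z^2}\le1-z$. Let $\overline W_j$ be the average weight after $j$ rounds, and $n_j$ the number of labels requested so far. The first inequality and step 2 give
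$$E_i\big[\overline W_i/\overline W_{i-1}\big]\le1+\lambda E_iE_{h'\sim\pi}\Big[\Delta_{h'}+\frac{2\lambda}q\Delta_{h'}^2\Big]\le\exp\big(\lambda E_i[c-\gamma q]\big).$$
The second gives $E_i[W_{i-1}(h)/W_i(h)]\le\exp(-\lambda E_i\Delta_h)$. Also $E_i2^{n_i-n_{i-1}}\le\exp(E_iq)$. Therefore
$$\overline W_j\,e^{-\lambda\sum_{i\le j}E_i[c-\gamma q]},\qquad \frac{e^{\lambda\sum_{i\le j}E_i\Delta_h}}{W_j(h)},\qquad 2^{n_j}e^{-\sum_{i\le j}E_iq}$$
are nonnegative supermartingales starting at 1. By Theorem A.2, with probability at least $1-\delta$ none of them ever exceeds $3/\delta$.

Multiply the first two at $j=\tau$ and use $W_\tau(h)\le N\overline W_\tau$. This yields
$$\sum_{i\le\tau}E_i[\Delta_h-c]\le\frac\Lambda\lambda-\gamma\sum_{i\le\tau}E_iq.$$
If $\tau=T$, we are done. Otherwise $n_\tau=n$, and the third bound gives $\sum_{i\le\tau}E_iq\ge n/2-\Lambda\ge\Lambda/(\lambda\gamma)$. The right side above is then at most zero. ∎

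### 3.2 Label Complexity and Fall-back Analysis

Write $\Phi=\Phi(\eta,\epsilon)$ and $\Psi=\Psi(\eta,\epsilon)$, and set
$$\kappa=\epsilon/\eta,\qquad w(p)=\epsilon+\kappa L(p),\qquad \beta=1728(\Phi+1/\epsilon),\qquad M=1728(\epsilon\Psi+1).$$
A dilemma with center $p$ is relevant exactly when $v\ge8w(p)$. The next lemma shows that every loss satisfies a Bernstein-type condition with constants governed by $\Phi$ and $\Psi$.

**Lemma 3.2** *Let $a$ be a Bayes action for $p$ and let $b$ be any action. Put $\Delta=\ell(a,\cdot)-\ell(b,\cdot)$, $g=-E_p\Delta\ge0$ and $w=w(p)$. Then*
$$E_p\Delta^2\le\min\{\beta w,M\}\,(g+12w).$$

**Proof:** Let $G=g+12w$ and $\sigma^2=\mathrm{Var}_p\Delta$. Then $E_p\Delta^2=\sigma^2+g^2\le\sigma^2+G$. Since $\min\{\beta w,M\}\ge1728$, we may assume $\sigma^2\ge12G$.

We first build a dilemma of large value. Let $u=3G(\Delta+g)/\sigma^2$. Then
$$|u|\le\tfrac12,\qquad E_pu=0,\qquad E_p[u\Delta]=3G,\qquad E_pu^2=9G^2/\sigma^2.$$
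For $z\in[-1,1]$ let $p_z=(1+zu)p$, and let $v(z,r)$ be the value of the dilemma $(p_{z+r},p_{z-r})$. Playing $a$ against $p_{-1}$ and $b$ against $p_1$ shows that
$$v(0,1)\ge\tfrac12E_{p_1}\Delta=\tfrac12(3G-g)\ge G.$$

Next we shrink this dilemma while keeping it relevant. Expanding the definition gives
$$v(z,r)=v(z-\tfrac r2,\tfrac r2)+2v(z,\tfrac r2)+v(z+\tfrac r2,\tfrac r2).$$
So halving $r$ retains a quarter of the value, for a suitable new center. Let $j\ge0$ be the largest integer with $4^{-j}G\ge12w$, and let $r=2^{-j}$. Then $r^2<48w/G$, and some $z$ with $|z|+r\le1$ has $v(z,r)\ge12w$.

Since $p/2\le p_z\le3p/2$, we have $w/2\le w(p_z)\le3w/2$. The dilemma $(p_{z+r},p_{z-r})$ is therefore relevant. Its signal is
$$s=E_p\frac{r^2u^2}{1+zu}\le\frac{18r^2G^2}{\sigma^2}\le\frac{864\,wG}{\sigma^2}.$$
By Definition 1, $w/s\le w\Phi$ and $w/s\le2w(p_z)/s\le2\epsilon\Psi$. Hence $\sigma^2\le864\,G\min\{w\Phi,2\epsilon\Psi\}$. Adding $G$ and using $w\ge\epsilon$ completes the proof. ∎

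**Theorem 3.3** *For every loss, every $H$ and every $(D,O)$ with $R(h^*)\le\eta$, Algorithm 1 with the moves below returns an $\epsilon$-optimal predictor with probability at least $1-\delta$. It uses*
$$O\Big(\big(\Psi+\tfrac1\epsilon\big)\ln\tfrac N\delta\Big)\ \text{unlabeled examples}\quad\text{and}\quad O\Big(\big(\Phi+\tfrac1\epsilon\big)\ln\tfrac N\delta\Big)\ \text{labels},$$
*with absolute constants. These expressions bound $m_{\rm pas}$ and $m_{\rm act}$, respectively.*

**Proof:** Take $\lambda=1/(200M)$ and $\gamma=M/(8\beta)$. For each action $a$ and each $w\ge\epsilon$, let $\mathcal M_x$ contain the move with
$$q=\min\{1,\beta w/M\},\qquad \Delta_h(y)=\ell(a,y)-\ell(h(x),y),\qquad c(y)=\tfrac14\big(\epsilon+\kappa\,\ell(a,y)\big).$$
Since $Mq\ge1$, we have $|\lambda\Delta_h/q|\le1/200$.

To check legality, given $p$, choose a Bayes action and $w=w(p)$. Then $E_pc=w/4$ and $\gamma q\le w/8$. With $g=-E_p\Delta_h$, Lemma 3.2 gives
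$$E_p\Gamma_h\le-g+\frac{g+12w}{100}+\frac w8-\frac w4<0.$$

Set $T=\lceil4\Lambda/(\lambda\epsilon)\rceil$ and $n=\lceil2\Lambda(1+1600\beta)\rceil$, which have the stated orders. Theorem 3.1, applied to $h^*$, gives $(1-\kappa/4)R(f)-R(h^*)-\epsilon/4\le\epsilon/4$. As $\kappa\le1$, this implies
$$R(f)-R(h^*)\le\tfrac23\epsilon+\tfrac13\kappa R(h^*),\tag{2}$$
which is at most $\epsilon$. A passive learner can simulate the algorithm from $T$ labeled examples. ∎

**Note:** The algorithm does not need to know $D$. Inequality (2) also holds when $R(h^*)>\eta$, so a wrong guess of $\eta$ still gives a multiplicative guarantee.

### 3.3 Matching Lower Bounds

The following bounds hold even if the learner knows $D$, and even if an active learner may query any instance repeatedly. Throughout, $\delta\le1/4$. The first proof adapts the usual hypercube construction [14,4,1].

**Theorem 3.4** *For every loss, $m_{\rm act}\ge\frac1{128}\lfloor\log_2N\rfloor\,\Phi$ and $m_{\rm pas}\ge\frac1{64}\lfloor\log_2N\rfloor\,\Psi$.*

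**Proof:** Fix a relevant dilemma with Bayes actions $a_\pm$. Let $k=\lfloor\log_2N\rfloor$ and $m=\frac12(1+L(p)/\eta)^{-1}$. Give each of the instances $1,\dots,k$ mass $m/k$. Put the remaining mass on an instance with a fixed label, where all hypotheses have zero loss.

For $\sigma\in\{+,-\}^k$, let $h_\sigma(j)=a_{\sigma_j}$, and let the oracle $O_\sigma$ label instance $j$ from $p_{\sigma_j}$. Under $O_\sigma$, the hypothesis $h_\sigma$ is optimal among all predictors, and its risk is at most $2mL(p)\le\eta$.

The excess losses of any action under $p_+$ and $p_-$ are nonnegative and sum to at least $2v$. Given the output $f$, let $\hat\sigma_j$ be a sign under which $f(j)$ has the smaller excess. Each $j$ with $\hat\sigma_j\ne\sigma_j$ contributes at least $mv/k\ge4\epsilon/k$ to the excess risk. So success implies the event $\mathcal E$ that $\hat\sigma$ and $\sigma$ differ in at most $k/4$ places.

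Draw $\sigma$ uniformly, so that $\mathcal E$ has probability at least $3/4$. Compare this with a reference experiment in which all $k$ instances are labeled from $p$. There $\hat\sigma$ is independent of $\sigma$, so $\mathcal E$ has probability at most $\min\{1/2,e^{-k/8}\}$. By data processing, the KL divergence of the true experiment from the reference is at least
$$\max\{1/8,\ 3k/32-\ln2\}\ge k/128.$$
On the other hand, $\mathrm{KL}(p_\pm\|p)\le E_pu^2=s$. By the chain rule, the divergence is at most $ns$ after $n$ queries, and at most $nms$ after $n$ random examples. Taking the supremum over relevant dilemmas gives both bounds. ∎

**Theorem 3.5** *For every nontrivial loss there are $c,C>0$ such that, for $\epsilon\le c$ and $N\ge\epsilon^{-C}$,*
$$m_{\rm pas}\ge\frac{c\ln N}{\epsilon},\qquad m_{\rm act}\ge\frac{c\ln N}{\epsilon\ln(1/\epsilon)}.$$

**Proof:** By continuity, some distribution $\nu$ on finitely many labels, say $j$ of them, has $L_0=L(\nu)>0$. Both constructions have $k\ge16/L_0$ *special* instances, each of mass at least $4\epsilon/(L_0k)$. These receive fixed labels drawn independently from $\nu$. All other instances share one known label. The class contains a zero-risk hypothesis for each outcome.

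Suppose the learner sees the labels of at most $k/8$ special instances in expectation. With probability at least $3/4$, it misses at least $k/2$ of them. Condition on its view and on the positions of the special instances. Its losses on the missed ones are independent, lie in $[0,1]$, and have means at least $L_0$. By Chebyshev's inequality, their sum exceeds $kL_0/4$ with probability at least $1/2$. Hence $R(f)>\epsilon$ with probability at least $3/8$.

For passive learning, use $k=\lfloor\log_jN\rfloor$ known special instances of mass exactly $4\epsilon/(L_0k)$. The supposition holds whenever $n\le kL_0/(32\epsilon)$.

For active learning, let $K=\lfloor L_0/(4\epsilon)\rfloor$ and $k=\lfloor\log_{jK}N\rfloor$. Let $D$ be uniform on $k$ rows of $K$ instances, with one random special instance in each row. We even tell the learner when it finds one. Each of the first $K/2$ queries in a row finds a new special instance with conditional probability at most $2/K$. At most $2n/K$ rows receive more queries than that. So at most $4n/K$ are found in expectation, and the supposition holds whenever $n\le kK/32$. ∎

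By (1), $\Psi\le(\Phi+1/\epsilon)^{3/2}$. Thus in the worst case over large classes, and up to logarithms, the passive cost per unit of $\ln N$ is at most the $3/2$ power of the active cost. This holds for every loss, and the zero-one loss attains it at $\eta=\sqrt\epsilon$. Larger savings require structure in the class.

## 4 Active Learning Speedups

### 4.1 Which Losses Admit Exponential Savings

For $V\subseteq H$, define
$$S_V(x)=\max_{h,h'\in V}\rho(h(x),h'(x)),\qquad \mathrm{diam}(V)=\max_{h,h'\in V}E_x\,\rho(h(x),h'(x)),$$
where $h=h'$ is allowed. The *disagreement coefficient* $\theta$ is the least number $\theta\ge1$ such that $E_xS_V(x)\le\theta r$ whenever $r\ge\eta$ and $\mathrm{diam}(V)\le r$.

For the zero-one loss, $E_xS_V$ is the mass of the region of disagreement, and $\theta$ agrees with the coefficient of [11] within a factor of two. For squared loss, $\rho(a,b)=(a-b)^2/2$. In that case $\theta$ is a total sensitivity in the sense of [15], and Cauchy–Schwarz gives $\theta\le d$ when $H$ lies in a linear space of dimension $d$. For every loss, $\theta\le N^2$.

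In this subsection we follow [2] in treating unlabeled data as free, so $D$ is known.

**Definition 3** *A loss* admits exponential savings *if there is a polynomial $P$ such that, for all $H$, $D$ and $0<\epsilon\le\eta\le1$, some learner finds an $\epsilon$-optimal predictor with probability $3/4$, whenever $R(h^*)\le\eta$, using $P(\theta,\eta/\epsilon,\ln N,\ln\frac1\epsilon)$ labels.*

This is the form of the guarantee known for $A^2$ [11].

**Theorem 4.1** *Let $k=\lceil\log_2(48(N+1)/\epsilon)\rceil$ and $\Phi_1=\Phi\big(\eta,\frac{\epsilon}{768k}\big)$. For every loss, $H$ and $D$, an $\epsilon$-optimal predictor can be found with probability $1-\delta$ using*
$$O\left(\theta\ln\frac2\eta\,\ln\frac{N\ln(4/\eta)}\delta+(1+\Phi_1)^8\,\theta^2\,\frac{\eta^2}{\epsilon^2}\ln\frac N\delta\right)$$
*labels, with an absolute constant.*

**Corollary 4.2** *A loss admits exponential savings if and only if $\Phi(\eta,\epsilon)$ is bounded by a polynomial in $\eta/\epsilon$ and $\ln(1/\epsilon)$.*

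**Proof:** Sufficiency follows from Theorem 4.1, since $k=O(\ln(N/\epsilon))$. For necessity, apply Theorem 3.4 with $N=2$, where $\theta\le4$. ∎

To prove Theorem 4.1, we first shrink the class by elimination, as $A^2$ does. The survivors have small separation. They may still differ greatly on labels too rare to be sampled, so their risks cannot simply be estimated. The next two lemmas show that when $\Phi_1$ is small, one action can hedge against all rare labels at once.

Set
$$\zeta=\frac{\epsilon}{24\eta},\qquad t=\frac1{4(1+\Phi_1)},\qquad\tilde\ell=\ell+\eta,\qquad\tilde L=L+\eta.$$
Write TV for total variation distance.

**Lemma 4.3** *For every distribution $p$ and every set $B$ of at most $N+1$ actions, some action $a$ satisfies $\tilde\ell(a,\nu)\le e^\zeta\,\tilde\ell(b,\nu)$ for all $b\in B$ and all $\nu$ with $\mathrm{TV}(\nu,p)\le2t$.*

**Proof:** Let $\mathcal Q$ be the convex set of such $\nu$. A dilemma with both sides in $\mathcal Q$ has signal at most the TV distance between its sides, hence at most $1/(1+\Phi_1)$. It is therefore not relevant at accuracy $\epsilon/(768k)$. This means that its value is below $\frac{\zeta}{4k}$ times $\tilde L$ of its center. So for all $\nu,\nu'\in\mathcal Q$,
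$$\tilde L\Big(\frac{\nu+\nu'}2\Big)\le e^{\zeta/(2k)}\,\frac{\tilde L(\nu)+\tilde L(\nu')}2.$$

Let $\pi$ be a distribution on $B$, and let $\nu_b\in\mathcal Q$ for $b\in B$. We claim that
$$\tilde L\Big(\sum_b\pi_b\nu_b\Big)\le e^\zeta\sum_b\pi_b\tilde L(\nu_b).\tag{3}$$
If all $\pi_b$ are multiples of $2^{-k}$, apply the previous inequality along a binary tree of depth $k$. This gives (3) with factor $e^{\zeta/2}$. In general, round $\pi$ to such weights, moving it by at most $(N+1)2^{-k-1}\le\zeta\eta/4$ in TV. Both $\tilde L(\sum_b\pi_b\nu_b)$ and $\sum_b\pi_b\tilde L(\nu_b)$ are at least $\eta$ and change by at most $\zeta\eta/4$. Each therefore changes by a factor of at most $e^{\zeta/4}$, which proves (3).

Now take any finite convex combination of the functions $a\mapsto\tilde\ell(a,\nu)-e^\zeta\tilde\ell(b,\nu)$. After grouping terms by $b$, it has the form
$$\tilde\ell\Big(a,\sum_b\pi_b\nu_b\Big)-e^\zeta\sum_b\pi_b\tilde\ell(b,\nu_b),\qquad\nu_b\in\mathcal Q.$$
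By (3), this is nonpositive at a Bayes action for $\sum_b\pi_b\nu_b$. Theorem A.1(a) completes the proof. ∎

**Lemma 4.4** *Let $B$ be a nonempty set of at most $N$ actions with $\rho(b,b')\le S$ for all $b,b'\in B$. Put $U=28(S+\eta)/t^4$ and $Z_b(a,y)=\tilde\ell(a,y)-e^{3\zeta}\tilde\ell(b,y)$. For every $p$ there is an action $a$ such that, for all $b\in B$,*
$$\max_yZ_b(a,y)\le tU\qquad\text{and}\qquad E_p\max\{Z_b(a,y),-U\}\le0.$$

**Proof:** Write $\tilde S=S+\eta$ and $G=14\tilde S/t^2$, so that $tU=2G/t$. We use $e^\zeta\le2$ and $t\le1/4$ throughout.

*Step 1: a safe action.* Apply Lemma 4.3 to the point mass at a label $y_0$, and take $\nu$ to move mass $t$ to another label $y$. For any set of at most $N+1$ actions $b$, this yields one action $a$ with
$$\tilde\ell(a,y)\le e^\zeta\tilde\ell(b,y)+\frac2t\,\tilde\ell(b,y_0)\qquad\text{for all these }b\text{ and all }y.\tag{4}$$
Fix $b_0\in B$. For each $b\in B$, choose a label $y_b$ at which both $\tilde\ell(b,\cdot)$ and $\tilde\ell(b_0,\cdot)$ are at most $\tilde S$. Applying (4) to $y_b$ and $\{b,b_0\}$ gives an action $a_b$ with
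$$\tilde\ell(a_b,y)\le e^\zeta\min\{\tilde\ell(b,y),\tilde\ell(b_0,y)\}+2\tilde S/t\qquad\text{for all }y.$$
In particular, $\tilde\ell(a_b,y_{b_0})\le3\tilde S/t$. Applying (4) to $y_{b_0}$ and $\{a_b:b\in B\}$ then gives an action $\bar a$ with $\tilde\ell(\bar a,y)\le e^{2\zeta}\tilde\ell(b,y)+7\tilde S/t^2$. Hence
$$e^\zeta\tilde\ell(\bar a,y)\le e^{3\zeta}\tilde\ell(b,y)+G\qquad\text{for all }b\in B\text{ and all }y.\tag{5}$$

*Step 2: an action for $p$.* We find $a$ such that, for all $b\in B$,
$$\max_yZ_b(a,y)\le2G/t,\qquad E_\nu Z_b(a,y)\le0\ \text{ whenever }\mathrm{TV}(\nu,p)\le t.\tag{6}$$
Let $a'$ be given by Lemma 4.3 for $p$ and $B\cup\{\bar a\}$. Let $F(y)=\tilde\ell(a',y)-e^\zeta\tilde\ell(\bar a,y)$, with maximum $F^*$. If $F^*\le G/t$, then $a=a'$ satisfies (6), by (5) and Lemma 4.3.

Otherwise let $\omega=G/(tF^*)<1$ and $a=\omega a'+(1-\omega)\bar a$. By (5),
$$Z_b(a,y)\le\omega F(y)+G\le2G/t.$$
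Suppose $\mathrm{TV}(\nu,p)\le t$. Mixing $\nu$ with weight $t$ on a maximizer of $F$ gives a distribution within $2t$ of $p$. So $(1-t)E_\nu F+tF^*\le0$, and hence $E_\nu F\le-tF^*$. It follows that $E_\nu Z_b\le-\omega tF^*+G=0$.

*Step 3: truncation.* Fix $b$. If $p(Z_b<-U)\ge t$, then $E_p\max\{Z_b,-U\}\le tU-tU=0$. Otherwise, conditioning $p$ on $Z_b\ge-U$ moves it by less than $t$. By (6), the contribution of the event $Z_b\ge-U$ is then nonpositive. So is the contribution of its complement. ∎

**Proof of Theorem 4.1:** The learner has two stages, each allowed failure probability $\delta/2$.

*Elimination.* Start with $V=H$ and $r=2$. We maintain $h^*\in V$ and $\mathrm{diam}(V)\le r$. While $r>32\eta$, perform the following round and then halve $r$.

If $E_xS_V=0$, do nothing. Otherwise, label $O(\theta\ln\frac{N\ln(4/\eta)}\delta)$ instances drawn from $D$ reweighted by $S_V$. For each $h\in V$, average the statistic
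$$(E_xS_V)\cdot\frac{\min\{\ell(h(x),y),S_V(x)\}}{S_V(x)}\in[0,\theta r],$$
whose mean is $m(h)=E_{D,O}\min\{\ell(h(x),y),S_V(x)\}$. Keep the hypotheses whose average is at most $r/8$.

Since $m(h^*)\le\eta<r/32$, Chernoff bounds show that $h^*$ is kept and every $h$ with $m(h)>r/4$ is removed. For any $h,h'\in V$, the two truncated losses sum to at least $\rho(h(x),h'(x))$. The survivors therefore have diameter at most $r/2$. There are at most $\log_2(2/\eta)$ rounds, and at the end $E_xS_V\le32\theta\eta$.

*Aggregation.* Let $U(x)=28(S_V(x)+\eta)/t^4$ and $\bar U=E_xU(x)$. Run Algorithm 1 on $V$, drawing instances from $D$ reweighted by $U$. Use $\lambda=\epsilon/(8\bar U)\le1/8$, $\gamma=0$ and $T=\lceil\Lambda/\lambda^2\rceil$, with $\Lambda$ computed for $\delta/2$.

The moves at $x$ use the actions $a$ for which $Z_{h(x)}(a,y)\le U(x)$ for all $h\in V$ and all $y$, together with
$$q=1,\qquad c=3\lambda,\qquad\Delta_h(y)=\max\{Z_{h(x)}(a,y)/U(x),\,-1\}.$$
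These moves are legal by Lemma 4.4, since $|\Delta_h|\le1$. Theorem 3.1 bounds the average of $E_i\Delta_{h^*}$ by $4\lambda$. Using $Z_{h(x)}\le U(x)\Delta_h$ and undoing the reweighting, we get
$$R(f)+\eta\le e^{3\zeta}\big(R(h^*)+\eta\big)+4\lambda\bar U.$$
Since $e^{3\zeta}-1\le6\zeta$, the excess risk is at most $12\zeta\eta+\epsilon/2=\epsilon$. Finally, $\bar U=O((1+\Phi_1)^4\theta\eta)$, so $T$ is within the second term of the bound. ∎

### 4.2 Particular Losses

In this subsection, constants may depend on the loss, and $\mathcal A$ denotes the actions before randomization.

**Theorem 4.5** *Let $\mathcal A=Y$ be a compact metric space with metric $d\le1$, and let $\ell=d^\alpha$ with $\alpha\ge1$. Then $\Phi=O\big((\eta/\epsilon)^{\max\{2,\alpha\}}\big)$, with a constant depending only on $\alpha$. In particular, $\ell$ admits exponential savings.*

**Proof:** It suffices to consider a relevant dilemma with $s\le1/4$. Write $L=L(p)$, which is positive because $L\ge v$. Let $a_\pm$ be nonrandom Bayes actions, $r=d(a_+,a_-)$, and $\mu(y)=\min\{d(a_+,y),d(a_-,y)\}$.

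Lemma 2.1(c) gives $(r/2)^\alpha\le4L$, so $r\le8L^{1/\alpha}$. Also $E_p\mu^\alpha\le\frac12(L(p_+)+L(p_-))\le L$. The losses of $a_+$ and $a_-$ at $y$ differ by at most $\alpha r(\mu(y)+r)^{\alpha-1}$. By Lemma 2.1(a), Hölder's inequality and $|u|\le1$,
$$v\le\alpha\,9^\alpha L\,\|u\|_{L^\alpha(p)}\le\alpha\,9^\alpha L\,s^{1/\max\{2,\alpha\}}.$$
Comparing this with $v\ge8\epsilon L/\eta$ proves the claim. ∎

By Theorem 3.3, every metric loss can thus be learned with $O((\eta^2/\epsilon^2+1/\epsilon)\ln\frac N\delta)$ labels, whatever the size of the output space. Examples are normalized Hamming, edit and Kendall distances.

For squared loss on $[0,1]$, a direct calculation is sharper. There $L(p)$ is the variance of $p$, and $v=(E_p[uy])^2\le sL(p)$. Hence $\Phi\le\eta/(8\epsilon)$ and $\Psi\le1/(32\epsilon)$. Squared loss therefore gains at most a logarithmic factor in the worst case over large classes, yet it gains exponentially when $\theta$ and $\eta/\epsilon$ are bounded.

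Finite losses fall into two types, much as finite partial monitoring games fall into four [3]. Call a label $y_0$ *tied* if none of the actions with zero loss on $y_0$ is, on every label, at least as good as all other such actions.

**Theorem 4.6** *Let $\mathcal A$ and $Y$ be finite and the loss nontrivial. There is $c>0$ such that, for $\epsilon\le c\eta$, we have $\Psi=\Theta(\eta/\epsilon^2)$ and*
$$\Phi=\begin{cases}\Theta(\eta/\epsilon^2)&\text{if some label is tied,}\\ \Theta(\eta^2/\epsilon^2)&\text{otherwise.}\end{cases}$$
*The loss admits exponential savings exactly when no label is tied.*

**Proof:** Let $\mathcal A'$ be a set of actions in which none is best on all labels, and let $L'(\nu)=\min_{a\in\mathcal A'}\ell(a,\nu)$. Some fully supported $\nu$ has two minimizers $a,b$ with different loss vectors. Otherwise, by connectedness of the open simplex, one loss vector would be optimal everywhere.

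Take $u=\ell(a,\cdot)-\ell(b,\cdot)$, so that $E_\nu u=0$. Play $b$ against $(1+zu)\nu$ and $a$ against $(1-zu)\nu$. With $c_0=\frac12E_\nu u^2>0$, this gives
$$L'(\nu)-\tfrac12\big[L'((1+zu)\nu)+L'((1-zu)\nu)\big]\ge c_0z\qquad(0\le z\le1).\tag{7}$$

First apply (7) with $\mathcal A'=\mathcal A$ and $z=16\epsilon/(c_0\eta)$. The dilemma is relevant, its signal is at most $z^2$, and $L(\nu)>0$. Hence $\Phi=\Omega(\eta^2/\epsilon^2)$ and $\Psi=\Omega(\eta/\epsilon^2)$. The matching upper bound on $\Psi$ is (1).

Let $g_0$ be the least positive value of $\ell$. Suppose $y_0$ is tied, and apply (7) to its zero-loss actions. With $m=g_0\eta/2$, let $p_\pm$ give weight $1-m$ to $y_0$ and weight $m$ to $(1\pm zu)\nu$. Under these distributions and their center, actions in $\mathcal A'$ lose at most $m$ and all others lose at least $m$. Thus $L(p)\le\eta$, $v\ge c_0mz$ and $s\le mz^2$. Choosing $z=16\epsilon/(c_0m)$ gives $\Phi=\Omega(\eta/\epsilon^2)$, which matches (1).

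Suppose instead that no label is tied. Take a relevant dilemma with $s\le1/4$, and choose nonrandom Bayes actions $a_\pm$ not dominated by any other action in $\mathcal A$. Their loss vectors differ, since $v>0$. So no label gives both of them zero loss, and $\rho(a_+,a_-)\ge g_0$. Lemma 2.1(c) gives $L(p)\ge g_0/4$, and Lemma 2.1(a) then gives $\sqrt s\ge2v\ge4g_0\epsilon/\eta$. Hence $\Phi=O(\eta^2/\epsilon^2)$ for all $\epsilon\le\eta$. The last claim follows from Corollary 4.2. ∎

The remaining entries of the table follow because $\Phi$ and $\Psi$ depend only on $L$, and cannot increase when the label set is restricted.

- *Hinge loss*, scaled to $[0,1]$ on a bounded interval containing $[-1,1]$, has the same $L$ as a multiple of the zero-one loss.
- *Absolute loss* and *clipped squared loss* $\min\{|a-y|,r\}^2$ on $[0,1]$, with $0<r\le1/2$, are covered by Theorem 4.5. On the labels $\{0,1\}$, each has the $L$ of a multiple of the zero-one loss, which gives the lower bounds.
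- *Top-$k$ loss*, with $2\le k<|Y|$, has every label tied.
- The *insensitive loss* $\max\{|a-y|-r,0\}$ on $[0,1]$, with $0<r<1/4$, reduces on the labels $\{0,\frac12,1\}$ to a finite loss in which $\frac12$ is tied.

## 5 Conclusions, Discussion and Open Questions

The effect of the loss on agnostic active learning is captured by a problem with one instance and two candidate label distributions. That problem gives the worst-case label complexity, up to absolute constants and an additive search term. It also decides whether a guarantee like that of $A^2$ is possible. The obstruction to such a guarantee is a decision that matters but depends on rare labels, because choosing which instances to query cannot make those labels more frequent.

**Open Questions** A factor $\ln(1/\epsilon)$ separates our upper and lower bounds on the search term. The polynomial in Theorem 4.1 is not optimized. It would be good to have one bound with leading term $\Phi\ln N$, in which $\theta$ appears only in lower-order terms.

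Our algorithm keeps a weight for every hypothesis and outputs a mixture. It is open whether the same bounds can be reached with few calls to a risk minimizer, and what replaces $\Phi$ when the output must lie in $H$. Unbounded losses, such as the logarithmic loss, are also outside our results.

## A Standard Results

We use two equivalent forms of the minimax theorem [10].

**Theorem A.1** *Let $\mathcal F$ be a family of continuous affine functions on a nonempty compact convex set $K$.*

*(a) If every finite convex combination of members of $\mathcal F$ is nonpositive somewhere on $K$, then all members of $\mathcal F$ are nonpositive at a common point.*

*(b) If at every point of $K$ some member of $\mathcal F$ is negative, then some finite convex combination of members is negative on all of $K$.*

The distributions on a compact metric space, with the weak topology, form such a set $K$.

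**Theorem A.2 (Ville's inequality)** *If $(M_j)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\sup_jM_j\ge1/\delta]\le\delta$ for every $\delta>0$.*
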